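# One Pass Suffices for the Full Posterior in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass versions of Thompson sampling (TS) for generalized linear bandits (GLBs) replace the posterior by a Gaussian. We show that the true posterior can be tracked in one pass, for arbitrary adaptively chosen contexts, with no warm start, eigenvalue condition or bound on the parameter norm. Our algorithm, SketchTS, keeps one vector and a small random set of observations. Under the prior, its posterior has expected total variation error $O(\varepsilon)$ at every bounded stopping time. When the prior variance $\sigma^2$ of the linear predictor is bounded, it stores $(d/\varepsilon)^{2+o(1)}\,\mathrm{polylog}(T)$ observations in $T$ rounds. The errors do not accumulate, and SketchTS attains the curvature-free $\widetilde O(\sqrt{KdT})$ Bayesian regret bound of exact TS. We also determine the limit of such compression: the memory required for the logistic posterior is $\exp((1/2+o(1))\sigma^2)$, with matching upper and lower bounds. In contrast, the standard Gaussian approximations have Bayesian regret $T^{1-o(1)}$ with two arms.

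## 1 Introduction

In a generalized linear bandit, a learner repeatedly picks one of $K$ context vectors in $\mathbb R^d$. It sees a reward whose mean is a known function of a linear predictor (Filippi et al., 2010). Thompson sampling draws a parameter from the posterior and acts as if the draw were true. Outside the Gaussian model, this posterior depends on every past context, so memory and time per round grow with the number of rounds.

The usual remedy is a Gaussian approximation. The starting point of this paper is OnlineTS (Anonymous, 2026), which stores its first $t_0$ observations and then runs a Gaussian recursion. Its regret bound needs two conditions. The smallest eigenvalue of the accumulated Hessian must grow linearly, and $t_0$ must exceed a threshold that depends on this growth rate and on the unknown parameter norm. Under similar conditions, Lee et al. (2026) prove that the recursion approaches the true posterior.

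A bandit policy need not satisfy such an eigenvalue condition, because it stops sampling unrewarding directions. The posterior then need not become Gaussian. This leaves a basic question: *can a learner that forgets almost all of its adaptively collected data still know its posterior?*

We show that it can, and determine the cost.

1. For every self-concordant model and every policy, a log-concave sketch is close to the true posterior in total variation, at all times simultaneously (Theorem 4.1).
2. Up to factors polynomial in $d$, $1/\varepsilon$ and $\log T$, the sketch stores $e^{(1/2+o(1))\sigma^2}$ observations (Theorem 4.2). No summary improves the exponent $1/2$, even if it is computed offline (Theorem 5.1).
3. TS with the sketch satisfies the information-theoretic regret bound of exact TS, including its constant as $\varepsilon\to0$ (Theorem 4.3).

Here $\sigma$ is the prior standard deviation of a single linear predictor, and need not grow with $d$. For comparison, the worst-case inverse curvature $\kappa$ in the logistic bandit literature is $e^{\Theta(\sigma\sqrt d)}$ for a typical draw from a centered prior. None of our bounds involves $\kappa$.

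Closeness in total variation would by itself allow an extra regret of $\varepsilon T$. Our main tool is stronger. We construct a *shadow model*, close to the true model over the entire history, in which the sketch is exactly the posterior at every round.

All guarantees average over the prior. They are therefore of a different kind from the fixed-parameter bound for OnlineTS. Without conditions on the contexts, even exact TS can fail at a fixed parameter (Hamidi & Bayati, 2020).

Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 state the upper and lower bounds. The appendices contain the proofs.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$ and $\|x\|_{\mathbf A}^2=x^\top\mathbf Ax$. For a distribution $Q$, the mean of $f$ is $Q(f)$ and the differential entropy is $\mathrm{Ent}(Q)$. Total variation distance is $d_{\rm TV}$. The letter $C$ denotes a universal constant that may change between occurrences.

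### 1.2 Related works

**Thompson sampling for GLBs.** Building on Russo & Van Roy (2016), Neu et al. (2022) proved a $\kappa$-free $\widetilde O(\sqrt{KdT})$ Bayesian regret bound for exact TS. Sampling-based implementations (Xu et al., 2022) and batch Gaussian approximations (Kveton et al., 2020; Perneczky et al., 2026) keep the whole history. The one-pass algorithms of Jun et al. (2017) and Zhang et al. (2025) need a norm bound and do not approximate the posterior. Phan et al. (2019) showed that a small constant inference error can cause linear regret. Failures of Laplace-based TS are also studied in arXiv:2612.39248.

Table 1: Comparison for logistic bandits. Only the dependence on $T$ is shown.

| Method | Contexts | Memory | Needs | $\widetilde O(\sqrt T)$ regret |
|---|---|---|---|---|
| Exact TS | arbitrary | $O(T)$ | prior | Bayesian, no $\kappa$ |
| GLB-OMD (Zhang et al., 2025) | arbitrary | $O(1)$ | norm bound | frequentist, $\kappa$ in a lower-order term |
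| OnlineTS | eigenvalue growth | $O(1)$ | prior, long enough warm start | frequentist, $\kappa$ in the leading term |
| SketchTS | arbitrary | $\mathrm{polylog}(T)$ | prior | Bayesian, no $\kappa$ |

**Compression of posteriors.** Logistic regression has no small summary for worst-case labels (Munteanu et al., 2018). The coresets of Huggins et al. (2016) approximate the log-likelihood multiplicatively, whereas total variation calls for additive accuracy. Polynomial statistics of degree $M$ (Huggins et al., 2017) take $\binom{d+M}{M}$ numbers, and uniform control of the accumulated error makes $M$ grow with $T$. Lee et al. (2019) sample in polylogarithmic time per round, but keep all data and assume that the posterior contracts. Di Gennaro et al. (2026) compute Bayesian logistic predictions in time polynomial in $T$. Ohn (2026) studies when approximate posteriors retain fast predictive rates. To our knowledge, no earlier method has a total variation guarantee under arbitrary adaptive design with memory polynomial in $d$ and $\log T$.

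**Sources of the technique.** The update combines Taylor control variates from subsampling MCMC (Bardenet et al., 2017), online leverage sampling (Cohen et al., 2016), and the retention of surprising labels (Fithian & Hastie, 2014). The shadow model draws on two further ideas: subsampling indicators can be treated as auxiliary variables (Maclaurin & Adams, 2014), and a mixing step can be read as a rare switch (Herbster & Warmuth, 1998). The instance in Theorem 5.1 is a smoothed version of the random polytope of Nazarov (2003).

## 2 Preliminaries

### 2.1 Generalized linear bandits

The parameter $\theta^*$ is drawn from the prior $\Pi_0=\mathcal N(\theta_0,\mathbf\Omega_0^{-1})$. In round $t$ the learner sees $\mathcal X_t=\{x_{t,a}:a\in[K]\}$ and picks $a_t$. Write $x_t=x_{t,a_t}$. The reward $r_t$ has density

$$\exp\big(rz-m(z)\big),\qquad z=x_t^\top\theta^*, \tag{2.1}$$

with respect to a known base measure. A known dispersion is absorbed into $r$ and $m$. The function $m$ is finite on $\mathbb R$. The mean reward is $\mu(z)=m'(z)$, and the variance is $\mu'(z)>0$. The regret is

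$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big\{\max_{a\in[K]}\mu(x_{t,a}^\top\theta^*)-\mu(x_t^\top\theta^*)\Big\}.$$

The history $\mathcal F_t$ contains everything the learner has observed or drawn through round $t$. Given $\mathcal F_{t-1}$, the next context set and action are independent of $\theta^*$. They are otherwise arbitrary, so the contexts may come from an adversary who sees the learner's state. We write $\mathbb P$ and $\mathbb E$ for the joint law of $\theta^*$ and the history.

### 2.2 Bayesian online learning

Let $\ell_t(\theta)=m(x_t^\top\theta)-r_tx_t^\top\theta$. The conditional law of $\theta^*$ given $\mathcal F_t$ is

$$\Pi_t(\mathrm d\theta)\propto\exp\Big(-\sum_{s\le t}\ell_s(\theta)\Big)\Pi_0(\mathrm d\theta).$$

A one-pass method maintains a distribution $Q_t$ through a state that is updated from the previous state and the current observation. Every observation it retains counts toward its memory.

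## 3 Proposed algorithm

### 3.1 A one-pass sketch of the posterior

Fix $\varepsilon,\delta\in(0,1]$. The state consists of a convex function $U_t$, which defines $Q_t\propto e^{-U_t}$, and a counter $J_t$. Initially $U_0(\theta)=\frac12\|\theta-\theta_0\|_{\mathbf\Omega_0}^2$ and $J_0=1$. Rounds with $x_t=0$ leave the state unchanged and are ignored below.

Let $\nu_t$ be the law of $x_t^\top\theta$ under $Q_{t-1}$, and let $s_t^2$ be its variance. Before seeing $r_t$, the learner computes any numbers $c_t,v_t,w_t$ with

$$\nu_t\big((-\infty,c_t]\big)\in[\tfrac14,\tfrac34],\qquad s_t^2\le v_t\le2s_t^2,\qquad \nu_t(\mu')\le w_t\le2\nu_t(\mu'). \tag{3.1}$$

With $\sigma_t=\|x_t\|_{\mathbf\Omega_0^{-1}}$, it sets

$$\gamma_t=12+4\log\frac t{\varepsilon\delta},\quad \zeta_t=\frac{\varepsilon}{100\gamma_t^2J_{t-1}},\quad N_t=\frac{\gamma_t^3}{\varepsilon\zeta_t},\quad \Lambda_t=\exp\Big(\frac{\sigma_t^2}2+\sigma_t\sqrt{2\log\tfrac1{\zeta_t}}\Big). \tag{3.2}$$

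Let $g_t=r_t-\mu(c_t)$. Up to a constant, $\ell_t(\theta)=-g_tx_t^\top\theta+D_t(x_t^\top\theta)$, where $D_t$ is the Taylor remainder. We also use a version of $D_t$ with capped curvature:

$$D_t(z)=\int_{c_t}^z(z-u)\mu'(u)\,\mathrm du,\qquad H_t(z)=\int_{c_t}^z(z-u)\min\{\mu'(u),\Lambda_tw_t\}\,\mathrm du.$$

Both are convex, and $0\le H_t\le D_t$. The observation is stored with probability

$$p_t=\min\big\{1,\ t^{-1}+N_tv_t(\Lambda_tw_t+g_t^2)\big\}. \tag{3.3}$$

Draw $b_t\sim\mathrm{Bernoulli}(p_t)$. If $p_t=1$, set $U_t=U_{t-1}+\ell_t$ and $J_t=J_{t-1}$. Otherwise set $h_t=(1-\zeta_t)H_t/p_t$ and

$$U_t(\theta)=U_{t-1}(\theta)-g_tx_t^\top\theta+b_th_t(x_t^\top\theta),\qquad J_t=J_{t-1}+w_tv_t. \tag{3.4}$$

The linear terms add up to one vector. Apart from the prior, the state therefore takes $O(d(1+n_t))$ numbers, where $n_t=\sum_{s\le t}b_s$ counts the stored observations.

### 3.2 Thompson sampling with the sketch

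**Algorithm 1** SketchTS

> **Input:** prior $(\theta_0,\mathbf\Omega_0)$; accuracy levels $\varepsilon,\delta$.
>
> **for** $t=1,2,\dots$ **do**
> 1. Observe $\mathcal X_t$ and draw $\widetilde\theta\sim Q_{t-1}$.
> 2. Play the smallest $a_t\in\operatorname{argmax}_ax_{t,a}^\top\widetilde\theta$.
> 3. Compute the quantities in (3.1) and (3.2).
> 4. Observe $r_t$ and update $(U_t,J_t)$ as in Section 3.1.

**No warm-start phase.** Like OnlineTS, the algorithm stores a few observations and summarizes the rest. It selects them by their information rather than their arrival time, so it can handle a direction that first appears late.

**Computational cost.** Consider the logistic link, for which $H_t$ has a closed form. Each $Q_t$ is strongly log-concave, with condition number polynomial in $t$ and $\sigma=\max_{s\le t}\sigma_s$ relative to $\mathbf\Omega_0$. It can be sampled to total variation error $\eta$ with $\mathrm{poly}(d,\log((1+\sigma)t/\eta))$ evaluations of $U_t$ (Lovász & Vempala, 2006).

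By Lemma F.1(a) and (c), a sample median and two median-of-means estimates from $O(e^{\sigma^2}\log(1/\eta))$ draws give (3.1) with probability $1-\eta$. Choosing summable errors couples this implementation to Algorithm 1, in all rounds, with probability $1-\delta$. With Theorem 4.2, the arithmetic cost per round is polynomial in $d$, $K$, $e^{\sigma^2}$, $1/\varepsilon$ and $\log(t/\delta)$.

## 4 Theoretical results

We use the following assumptions.

- (A1) $|\mu''|\le\mu'$ on $\mathbb R$.
- (A2) $\mu'\le L_\mu$ on $\mathbb R$.
- (A3) $\|x_{t,a}\|_{\mathbf\Omega_0^{-1}}\le\sigma$ for all $t$ and $a$, where $\sigma\ge1$.

(A1) is the usual self-concordance condition. A general constant $S$ reduces to it by replacing $(x,r)$ with $(Sx,r/S)$. Rewards in $[0,1]$ satisfy (A1), and (A2) with $L_\mu=1/4$. The algorithm knows neither $L_\mu$ nor $\sigma$, and the prior mean is unrestricted.

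**Intuition for $p_t$.** Under the posterior, $D_t$ is on average comparable to the information carried by round $t$. The total information is $O(d\log T)$. Storing each round with probability $N$ times its information leaves a variance of order $d\log T/N$ in the log-likelihood. This suggests storing about $(d\log T/\varepsilon)^2$ observations. The extra factor $\Lambda_t$ is needed for rare rewards. There $\mu'(z)\approx e^z$, and the mean of $e^z$ is carried by values up to $e^{\sigma^2/2}$ times larger than that mean.

### 4.1 Approximation result

The next two theorems hold for any rule that selects the actions. They therefore also apply to streaming regression and other adaptive experiments.

**Theorem 4.1.** *Suppose that* (A1) *holds. For every bounded stopping time $\tau$ of the history and every $\eta>0$,*

$$\mathbb E\,d_{\rm TV}(Q_\tau,\Pi_\tau)\le2(\varepsilon+\delta),\qquad \mathbb P\Big(\sup_{t\ge0}d_{\rm TV}(Q_t,\Pi_t)>\eta\Big)\le\frac{2(\varepsilon+\delta)}\eta.$$

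*Moreover, there is a law $\widetilde{\mathbb P}$ of the history and of a parameter sequence $(\vartheta_t)_{t\ge0}$ with the following properties.*

1. *Contexts and actions follow the same rules as under $\mathbb P$, and $r_t$ follows* (2.1) *with parameter $\vartheta_{t-1}$. Also $\vartheta_0\sim\Pi_0$, and the sequence $(\vartheta_t)$ is constant with probability at least $1-\varepsilon/10$.*
2. *For every $t$, the conditional law of $\vartheta_t$ given $\mathcal F_t$ is exactly $Q_t$.*
3. *For every $t$ and every measurable $F$ with values in $[0,1]$,*
$$\mathbb E\,F(\theta^*,\mathcal F_t)\le e^\varepsilon\,\widetilde{\mathbb E}\,F(\vartheta_t,\mathcal F_t)+\delta. \tag{4.1}$$

We call $\widetilde{\mathbb P}$ the shadow model. In it, the coins $b_t$ are weakly informative observations of the parameter, which accounts for the subsampling noise. A rare redraw of the parameter accounts for the bias.

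**Theorem 4.2.** *Suppose that* (A1)–(A3) *hold, and let $\gamma=\log\big(e\sigma(1+L_\mu)T/(\varepsilon\delta)\big)$. With probability at least $1-5\delta$,*

$$n_T\le\frac{C\sigma^4d^2\gamma^9}{\varepsilon^2}\exp\left(\frac{\sigma^2}2+\sigma\sqrt{2\log\frac{C\sigma^2d\gamma^4}\varepsilon}\right).$$

**Poisson rewards.** Theorem 4.1 covers the Poisson model directly, but (A2) fails. To obtain a memory bound, let $Z=\sigma(\|\theta_0\|_{\mathbf\Omega_0}+\sqrt d+\sqrt{2\log(1/\delta)})$. This bounds all linear predictors with probability $1-\delta$. Put $n=\lceil2Te^{2Z}/\delta\rceil$, cap the counts at $n$, and run the sketch for the binomial family $m(z)=n\log(1+e^z/n)$.

This family satisfies (A1), and (A2) with $L_\mu=n/4$. By Le Cam's inequality it is within $2e^{2z}/n$ of $\mathrm{Poisson}(e^z)$ in total variation. The two joint laws up to round $T$ are thus within $2\delta$. The total variation and memory bounds up to round $T$ carry over, with the $\delta$ in the error terms multiplied by a constant. The memory bound involves $n$ only through $\log n$.

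### 4.2 Regret analysis

**Theorem 4.3.** *Suppose that rewards lie in $[0,1]$ and that* (A3) *holds. Then SketchTS satisfies*

$$\mathbb E\,\mathrm{Reg}(T)\le e^\varepsilon\sqrt{\Psi T\mathcal I_T}+\delta T,$$

*where*

$$\Psi=\min\Big\{\frac K2,\ e^{C\sigma^2+C\sigma\sqrt{\log K}}\Big\},\qquad \mathcal I_T=\frac d2\log\Big(1+\frac{\sigma^2T}{4d}\Big)+C\varepsilon d\log\frac{e\sigma T}\varepsilon.$$

Putting $\varepsilon=\delta=0$ and $\Psi=K/2$ gives the usual information-ratio bound for exact TS. With $\delta=1/T$ and constant $\varepsilon$, the regret is $O(\sqrt{KdT\log(e\sigma T)})$. For bounded $\sigma$, the memory is polylogarithmic in $T$ and the factor $\sqrt K$ improves to $K^{o(1)}$.

## 5 Lower bounds

### 5.1 The memory exponent is optimal

**Theorem 5.1.** *Fix $\rho\in(0,1)$ and let $\varepsilon_0=(1-\rho)/(2\cdot10^5)$. For all sufficiently large $\sigma$, there is a logistic model with a Gaussian prior, $d=\lceil17\sigma^6\rceil$, $T\le e^{\sigma^2}$, and random contexts that satisfy* (A3) *and are independent of $\theta^*$, for which the following holds. If $\widehat\Pi$ is computed from a $B$-bit summary of the data and $\mathbb E\,d_{\rm TV}(\widehat\Pi,\Pi_T)\le\varepsilon_0$, then*

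$$B\ge T/2\ge e^{\rho^2\sigma^2/2}.$$

*The summary may be randomized and computed offline.*

For such $d$ and $T$ and constant accuracy, Theorem 4.2 gives $\exp(\sigma^2/2+O(\sigma\sqrt{\log\sigma}))$ stored observations. Letting $\rho\to1$ shows that the exponent $1/2$ is sharp.

Counting bits instead of real numbers does not affect this comparison. Here the numbers describing $U_T$, and the sensitivity of $\nabla U_T$ to them, are polynomially bounded in $T,d,\sigma$. By the logarithmic Sobolev inequality, $O(\log(Td\sigma/\varepsilon))$ bits per number suffice.

### 5.2 Gaussian approximations fail

Consider the logistic bandit with $d=K=2$, $x_{t,a}=e_a$ and $\mathbf\Omega_0=\lambda\mathbf I_2$. This is the basis design for which Anonymous (2026, Appendix I.1) reports good empirical performance and leaves the theory open.

Call a policy *Gaussian* if, after a fixed round $t_0$, it draws independently from $\mathcal N(\widehat\theta_{a,n},1/\omega_{a,n})$ for each arm and plays the larger draw. Here $n$ counts the pulls of arm $a$ after $t_0$. The pair $(\widehat\theta_{a,n},\omega_{a,n})\in\mathbb R\times(0,\infty)$ is a function of the first $t_0$ rounds and of these $n$ rewards. We require only a weak form of consistency.

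- (G) For every initial history, arm $a$ and $z\in\mathbb R$, if the rewards are i.i.d. with mean $\mu(z)$, then with positive probability $\limsup_n|\widehat\theta_{a,n}-z|\le1$ and $\inf_{n\ge1}\omega_{a,n}/n>0$.

**Proposition 5.2.** *Every Gaussian policy satisfying* (G) *has $\mathbb E\,\mathrm{Reg}(T)\ge T^{1-o(1)}$. This includes OnlineTS with any fixed $t_0$, TS with the batch Laplace approximation, and their versions with constant variance inflation.*

The cause is that Gaussian tails are lighter than those of the logistic likelihood. The regret comes from rare histories, so the proposition does not conflict with bounds at a fixed confidence level. On the same problem, Theorem 4.3 with $\delta=1/T$ gives $O(\sqrt{T\log T})$.

## 6 Conclusion

The full posterior of a generalized linear model can be maintained in one pass under adaptive sampling, and TS keeps its Bayesian regret bound when it uses the sketch. The cost is governed by the prior variance of the linear predictor, with sharp exponent $1/2$. The constants in (3.2) were chosen for the proof and are too large for direct practical use, and we report no experiments. Two questions remain open. One is the optimal dependence on $d$ and $\varepsilon$. The other is whether the regret bound of TS alone can be kept with memory polynomial in $\sigma$.

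## A Proof of Theorem 4.1

In Appendices A–C we change coordinates so that $\mathbf\Omega_0=\mathbf I_d$. Then $\nabla^2U_t\succeq\mathbf I_d$ and $\sigma_t=\|x_t\|_2$. Functions of $z$ with index $t$ are also regarded as functions of $\theta$, through $z=x_t^\top\theta$. Let $\mathcal G_t$ be the history just before $r_t$ is revealed.

Define $Q_t^+\propto e^{-\ell_t}Q_{t-1}$. When $p_t<1$, also define

$$Q_t^0\propto e^{g_tz}Q_{t-1},\qquad f_t=1-p_t+p_te^{-h_t},\qquad \overline Q_t\propto f_tQ_t^0,\qquad \alpha_t=\frac{Q_t^0(f_t-e^{-D_t})}{Q_t^0(f_t)}.$$

Then $Q_t^+\propto e^{-D_t}Q_t^0$ and $Q_t\propto e^{-b_th_t}Q_t^0$. Jensen's inequality gives $e^{-D_t}\le e^{-(1-\zeta_t)H_t}\le f_t\le1$. Therefore

$$\overline Q_t=(1-\alpha_t)Q_t^++\alpha_tR_t,\qquad R_t\propto(f_t-e^{-D_t})Q_t^0, \tag{A.1}$$

where $R_t$ is a probability distribution. When $p_t=1$, set $\alpha_t=0$ and $\overline Q_t=Q_t^+$.

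Let $\mathcal B_t=\{\theta:|z-c_t|\le\gamma_t\sqrt{v_t}\}$. If $p_t<1$, then (3.2) and (3.3) give

$$h_t\le\frac{H_t}{p_t}\le\frac{\Lambda_tw_tv_t\gamma_t^2}{2p_t}\le\frac{\gamma_t^2}{2N_t}=\frac{\varepsilon\zeta_t}{2\gamma_t}\qquad\text{on }\mathcal B_t. \tag{A.2}$$

**Lemma A.1.** *For every history, $\sum_t\alpha_t\le\varepsilon/10$. Moreover, $Q_t^0(f_t)\ge0.99$ whenever $p_t<1$.*

*Proof.* Fix a round with $p_t<1$ and drop the index. Put $Y=|z-c|/\sqrt v$. By (3.3), $|g|\sqrt v\le N^{-1/2}\le1/(100\gamma)$. Lemma F.1(a) and Jensen's inequality give $\nu(e^{g(z-c)})\ge e^{-0.01}$. Hence the density of $Q^0$ relative to $Q_{t-1}$ is at most $1.03$ on $\mathcal B$, and

$$Q^0(\mathcal B^c)\le e^{0.01}\nu\big(e^{Y/100}\mathbb 1\{Y>\gamma\}\big)\le\frac{e^{3.01-0.99\gamma}}{0.99}\le e^{-\gamma/2}.$$

For $u>0$, Markov's inequality and Lemma F.1(c) yield

$$\nu\big((\mu'-\Lambda w)_+\big)\le\frac{\nu\big((\mu')^{1+u}\big)}{(\Lambda\nu(\mu'))^u}\le\nu(\mu')\,\Lambda^{-u}e^{u(1+u)\sigma_t^2/2}.$$

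At $u=\sqrt{2\log(1/\zeta)}/\sigma_t$, the right side equals $\zeta\nu(\mu')\le\zeta w$.

Both $D$ and $D-H$ vanish at $c$, together with their first derivatives. Their second derivatives are $\mu'$ and $(\mu'-\Lambda w)_+$. Applying Lemma F.1(b) twice to each gives

$$\nu(D)\le36wv,\qquad\nu(D-H)\le36\zeta wv.$$

On $\mathcal B$, (A.2) gives $H\le H/p\le\zeta$. So on $\mathcal B$,

$$1-\zeta\le f\le1-(1-\zeta)H+\frac{H^2}{2p}\le1-H+\tfrac32\zeta D.$$

It follows that $Q^0(f)\ge(1-\zeta)(1-e^{-6})\ge0.99$. Using $e^{-D}\ge1-D$ on $\mathcal B$ and $f\le1$ elsewhere,

$$\alpha\le\frac{1.03\,\nu(D-H+\frac32\zeta D)+e^{-\gamma/2}}{0.99}\le100\zeta wv+2e^{-\gamma/2}.$$

It remains to sum over rounds. The increments of $J_t$ are at most $1$, so $J_t\le2J_{t-1}\le2t$ and $\gamma_t\ge9+4\log J_t$. Thus

$$\sum_{t:p_t<1}100\zeta_tw_tv_t=\varepsilon\sum_t\frac{J_t-J_{t-1}}{\gamma_t^2J_{t-1}}\le2\varepsilon\int_1^\infty\frac{\mathrm du}{u(9+4\log u)^2}=\frac\varepsilon{18}.$$

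Finally, $2\sum_te^{-\gamma_t/2}\le2e^{-6}\varepsilon\sum_tt^{-2}\le\varepsilon/100$. ∎

*Proof of Theorem 4.1.*

**Step 1: the shadow model.** Draw $\vartheta_0\sim\Pi_0$. In round $t$, generate $\mathcal G_t$ from $\mathcal F_{t-1}$ by the original rules. Draw $r_t$ from (2.1) with parameter $\vartheta_{t-1}$.

If $p_t=1$, set $\vartheta_t=\vartheta_{t-1}$ and $b_t=1$. Otherwise keep $\vartheta_t=\vartheta_{t-1}$ with probability $1-\alpha_t$, and draw $\vartheta_t\sim R_t$ with probability $\alpha_t$. Then set

$$b_t=1\ \text{ with probability }\ \frac{p_te^{-h_t(\vartheta_t)}}{f_t(\vartheta_t)},\qquad b_t=0\ \text{ with probability }\ \frac{1-p_t}{f_t(\vartheta_t)}. \tag{A.3}$$

Property 1 follows from Lemma A.1.

For property 2, suppose that $\vartheta_{t-1}\sim Q_{t-1}$ given $\mathcal F_{t-1}$. The same holds given $\mathcal G_t$. Conditioning on $r_t$ changes this law to $Q_t^+$, which equals $Q_t$ if $p_t=1$. If $p_t<1$, then $\vartheta_t\sim\overline Q_t$ by (A.1). Conditioning on $b_t$ multiplies its density by a constant times $e^{-b_th_t}/f_t$. The result is $Q_t$.

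**Step 2: the likelihood ratio.** By (A.1), $\mathrm d\overline Q_t/\mathrm dQ_t^+=(1-\alpha_t)f_te^{D_t}$. Relative to $\mathbb P$, the coin (A.3) contributes a further factor $e^{-b_th_t}/f_t$. All other steps are the same under both laws. By induction, the law of $(\vartheta_t,\mathcal F_t)$ under $\widetilde{\mathbb P}$ has density

$$M_t(\theta)=\prod_{s\le t:\,p_s<1}(1-\alpha_s)\exp\big(D_s(\theta)-b_sh_s(\theta)\big) \tag{A.4}$$

relative to the law of $(\theta^*,\mathcal F_t)$ under $\mathbb P$. The same density applies with $\mathcal G_{t+1}$ in place of $\mathcal F_t$. Write $M_t=M_t(\theta^*)$. We claim that

$$\mathbb P\big(\inf_tM_t<e^{-\varepsilon}\big)\le\delta. \tag{A.5}$$

**Step 3: proof of (A.5).** Evaluate all functions at $\theta^*$, and put

$$X_t=\sum_{s\le t:\,p_s<1}\mathbb 1\{\theta^*\in\mathcal B_s\}(b_sh_s-H_s),\qquad k=2\gamma_1/\varepsilon.$$

On $\mathcal B_s$, (A.2) gives $kh_s\le\zeta_s$. We have $e^u-1\le u(1+u)$ on $[0,1]$. So, conditionally on $\theta^*,\mathcal G_s,r_s$,

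$$\mathbb E\,e^{kb_sh_s}\le\exp\big(kp_sh_s(1+\zeta_s)\big)=\exp\big(k(1-\zeta_s^2)H_s\big)\le e^{kH_s}.$$

Hence $e^{kX_t}$ is a supermartingale under $\mathbb P$. Ville's inequality gives $\mathbb P(\sup_tX_t>\varepsilon/2)\le e^{-\gamma_1}\le\delta/2$.

Let $E_t$ be the event that $\theta^*\in\mathcal B_s$ for all $s\le t$ and $X_t\le\varepsilon/2$. On $E_t$, Lemma A.1 and $D_s\ge H_s$ give $M_t\ge(1-\varepsilon/10)e^{-X_t}\ge e^{-\varepsilon}$. By property 2 and Lemma F.1(a),

$$\mathbb P(E_{t-1},\ \theta^*\notin\mathcal B_t)\le e^\varepsilon\,\mathbb E\big[M_{t-1}\mathbb 1\{\theta^*\notin\mathcal B_t\}\big]=e^\varepsilon\,\widetilde{\mathbb P}(\vartheta_{t-1}\notin\mathcal B_t)\le e^{4-\gamma_t}.$$

These probabilities sum to at most $\delta/2$. So all the events $E_t$ occur with probability at least $1-\delta$, which proves (A.5). Property 3 follows from $F\le e^\varepsilon M_tF+\mathbb 1\{M_t<e^{-\varepsilon}\}$.

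**Step 4: total variation.** The quantity $\overline M_t=\Pi_t(M_t(\cdot))$ is the likelihood ratio of the histories, so it is a martingale with mean $1$. Also $\mathrm dQ_t/\mathrm d\Pi_t=M_t(\cdot)/\overline M_t$. Therefore

$$d_{\rm TV}(Q_t,\Pi_t)=\Pi_t\big((1-M_t/\overline M_t)_+\big)=\Pi_t\big((M_t/\overline M_t-1)_+\big).$$

Use the first expression when $\overline M_t\le1$ and the second otherwise. This gives $d_{\rm TV}(Q_t,\Pi_t)\le\Pi_t(|M_t-1|)$.

For a bounded stopping time, $\mathbb EM_\tau=\mathbb E\overline M_\tau=1$. Hence, by (A.5),

$$\mathbb E\,d_{\rm TV}(Q_\tau,\Pi_\tau)\le\mathbb E|M_\tau-1|=2\,\mathbb E(1-M_\tau)_+\le2(\varepsilon+\delta).$$

For the uniform statement, let $\tau$ be the minimum of $T$ and the first time the distance exceeds $\eta$. Apply Markov's inequality and let $T\to\infty$. ∎

## B Proof of Theorem 4.2

Let $I_t$ be the mutual information between $z\sim\nu_t$ and a reward drawn from (2.1) at $z$. It is $\mathcal G_t$-measurable. Define

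$$\Phi_t=\mathrm{Ent}(\Pi_0)-\mathrm{Ent}(Q_t),\qquad\Gamma=\frac d2\log\Big(1+\frac{L_\mu\sigma^2T^2}d\Big),\qquad\Xi=\frac\varepsilon{10}\Big(\Gamma+2d\log\frac{10eT}\varepsilon\Big).$$

**Lemma B.1.** *For $0\le s\le T$,*

$$0\le\Phi_s\le\frac d2\log\Big(1+\frac{L_\mu\sigma^2}d\sum_{t\le s}\frac{b_t}{p_t}\Big)\le\Gamma,\qquad\widetilde{\mathbb E}\Big[\sum_{s<t\le T}I_t\,\Big|\,\mathcal F_s\Big]\le\widetilde{\mathbb E}[\Phi_T\mid\mathcal F_s]+\Xi.$$

*Proof.* By the Brascamp–Lieb inequality, $Q_t$ and $Q_t^0$ have covariance at most $\mathbf I_d$. The Gaussian maximizes entropy for a given covariance, so $\Phi_t\ge0$.

For $Q\propto e^{-U}$, Stam's inequality (Dembo et al., 1991) states that

$$\mathrm{Ent}(Q)\ge\frac d2\log\frac{2\pi ed}{Q(\|\nabla U\|_2^2)}.$$

Integration by parts gives $Q(\|\nabla U\|_2^2)=Q(\operatorname{tr}\nabla^2U)$. Round $t$ adds at most $L_\mu\sigma^2b_t/p_t$ to this trace, and $p_t\ge1/t$. This proves the bounds on $\Phi_s$. The same argument gives $\mathrm{Ent}(Q_t^+)\ge\mathrm{Ent}(\Pi_0)-\Gamma$.

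By Step 1 of Appendix A, and because conditioning reduces entropy,

$$\widetilde{\mathbb E}[\mathrm{Ent}(Q_t^+)\mid\mathcal G_t]=\mathrm{Ent}(Q_{t-1})-I_t,\qquad\widetilde{\mathbb E}[\mathrm{Ent}(Q_t)\mid\mathcal G_t,r_t]\le\mathrm{Ent}(\overline Q_t).$$

If $\alpha_t>0$, Lemma A.1 gives $R_t\le(2/\alpha_t)Q_t^0$. The second moment of $R_t$ about the mean of $Q_t^0$ is thus at most $2d/\alpha_t$. Hence $\mathrm{Ent}(R_t)\le\mathrm{Ent}(\Pi_0)+\frac d2\log(2/\alpha_t)$. The entropy bound for the mixture (A.1) now gives

$$\mathrm{Ent}(\overline Q_t)-\mathrm{Ent}(Q_t^+)\le\alpha_t\big(\mathrm{Ent}(R_t)-\mathrm{Ent}(Q_t^+)\big)+\alpha_t\log\frac e{\alpha_t}\le\alpha_t\Big(\Gamma+2d\log\frac e{\alpha_t}\Big).$$

By concavity and $\sum_t\alpha_t\le\varepsilon/10$, these terms sum to at most $\Xi$ over $t\le T$. Telescoping completes the proof. ∎

*Proof of Theorem 4.2.* Let $Y_t=\min\{\Lambda_t^{-1},\,v_t(w_t+g_t^2)\}\in[0,1]$. From (3.3) and (3.4),

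$$p_t\le t^{-1}+N_t\Lambda_tY_t,\qquad J_t-J_{t-1}\le Y_t. \tag{B.1}$$

We first compare $Y_t$ with $I_t$. Work under $\widetilde{\mathbb P}$, condition on $\mathcal G_t$, and drop the index. With $z=x_t^\top\vartheta_{t-1}\sim\nu$,

$$\min\{1,vg^2\}\le2v(r-\mu(z))^2+\sqrt{2v}\,|\mu(z)-\mu(c)|.$$

By Lemma F.1(b), the mean of the right side is at most $(2+6\sqrt2)wv$. So $\widetilde{\mathbb E}[Y_t\mid\mathcal G_t]\le12\min\{\Lambda^{-1},wv\}$.

The bound $\nu((\mu'-\Lambda w)_+)\le\zeta\nu(\mu')$ from the proof of Lemma A.1 does not use $p_t<1$. It gives $\nu(\min\{\mu',\Lambda w\})\ge w/3$. Consequently,

$$\nu(\min\{1,s^2\mu'\})\ge\nu(\min\{\mu',\Lambda w\})\min\Big\{s^2,\frac1{\Lambda w}\Big\}\ge\tfrac16\min\{wv,\Lambda^{-1}\}.$$

Lemma F.1(d) then yields $\widetilde{\mathbb E}[Y_t\mid\mathcal G_t]\le C\sigma^2I_t$.

Since $\Gamma+\Xi\le Cd\gamma$, Lemma B.1 shows that

$$\widetilde{\mathbb E}\Big[\sum_{s<t\le T}Y_t\,\Big|\,\mathcal F_s\Big]\le A:=C\sigma^2d\gamma$$

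for every $s\le T$, and hence also at stopping times. We may assume $A\ge1$.

When the partial sum of the $Y_t$ first reaches $3jA$, it is at most $3jA+1$. By Markov's inequality, it goes on to reach $3(j+1)A$ with conditional probability at most $1/2$. Therefore $\sum_{t\le T}Y_t\le C\sigma^2d\gamma^2$, except with $\widetilde{\mathbb P}$-probability $\delta$. By (4.1), the same holds except with $\mathbb P$-probability $4\delta$.

On this event, (B.1) and (3.2) give, for all $t\le T$,

$$1/\zeta_t\le C\sigma^2d\gamma^4/\varepsilon,\qquad N_t\le C\sigma^2d\gamma^7/\varepsilon^2.$$

By (B.1), $\sum_{t\le T}p_t$ then satisfies the bound in the theorem. Under $\mathbb P$, the process $\exp(\sum_{s\le t}(b_s-2p_s))$ is a supermartingale. Hence $n_T\le2\sum_{t\le T}p_t+\log(1/\delta)$ with probability at least $1-\delta$. ∎

## C Proof of Theorem 4.3

Work under $\widetilde{\mathbb P}$ and condition on $\mathcal F_{t-1}$ and $\mathcal X_t$. By property 2 of Theorem 4.1, $\vartheta_{t-1}$ and the Thompson draw are independent with law $Q_{t-1}$. The first half of the argument below is that of Russo & Van Roy (2016) and Neu et al. (2022).

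Let $a^*$ be the smallest optimal arm for $\vartheta_{t-1}$. Let $q_a$ be the common probability of $\{a^*=a\}$ and $\{a_t=a\}$. Put $\mu_a=\mu(x_{t,a}^\top\vartheta_{t-1})$, and let $I_a$ be the information from playing arm $a$. The conditional regret is

$$\Delta=\sum_a\widetilde{\mathbb E}\big[(\mu_a-\widetilde{\mathbb E}\mu_a)\mathbb 1\{a^*=a\}\big].$$

Pinsker's inequality gives $\operatorname{Var}\mu_a\le I_a/2$. By Cauchy–Schwarz,

$$\Delta\le\sum_a\sqrt{q_aI_a/2}\le\sqrt{\frac K2\sum_aq_aI_a}.$$

For the second bound, let $\nu_a$ be the law of the linear predictor of arm $a$, and let $s_a^2\le\sigma^2$ be its variance. Let $c$ be its median, and fix $k\ge2$. Applying Lemma F.1(b) to $|\mu-\mu(c)|^k$ and then Hölder's inequality gives $\|\mu-\mu(c)\|_{L^k(\nu_a)}\le6ks_a\|\mu'\|_{L^k(\nu_a)}$.

Since $\mu'\le1/4$, Lemma F.1(d) gives $s_a^2\nu_a(\mu')^2\le\sigma^2\nu_a(\min\{1,s_a^2\mu'\})\le C\sigma^4I_a$. Together with Lemma F.1(c), this yields

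$$\|\mu_a-\widetilde{\mathbb E}\mu_a\|_{L^k}\le Ck\sigma^2e^{k\sigma^2/2}\sqrt{I_a}.$$

Hölder's inequality and $\sum_aq_a^{1-2/k}\le K^{2/k}$ now give

$$\Delta\le Ck\sigma^2e^{k\sigma^2/2}\sum_aq_a^{1-1/k}\sqrt{I_a}\le Ck\sigma^2e^{k\sigma^2/2}K^{1/k}\sqrt{\sum_aq_aI_a}.$$

Take $k=2+\sqrt{\log K}/\sigma$. The two bounds together give $\Delta^2\le\Psi\sum_aq_aI_a$.

By Cauchy–Schwarz, the expected regret in the shadow model is at most $(\Psi T\,\widetilde{\mathbb E}\sum_{t\le T}I_t)^{1/2}$. In (A.3), $b_t=1$ has probability at most $p_t$, because $e^{-h_t}\le f_t$. Lemma B.1 and Jensen's inequality therefore give

$$\widetilde{\mathbb E}\sum_{t\le T}I_t\le\frac d2\log\Big(1+\frac{\sigma^2T}{4d}\Big)+\Xi\le\mathcal I_T.$$

Finally, consider the expected regret of round $t$ given the current parameter and $\mathcal F_{t-1}$. It is the same $[0,1]$-valued function under both laws. Apply (4.1) to it and sum over $t$. ∎

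## D Proof of Theorem 5.1

Let $G$ be standard normal with density $\varphi$. Put

$$u=\rho\sigma,\qquad\beta=\mathbb P(G>u),\qquad\bar\mu=\mathbb E\,\mu(\sigma(G-u)),\qquad T=\Big\lfloor\frac{1-\rho}{500\beta}\Big\rfloor.$$

We have $\mu(z)\le e^z$, and $\varphi(u)\le2u\beta$ for $u\ge1$. Hence

$$\frac\beta2\le\bar\mu\le\beta+\int_0^\infty e^{-\sigma y}\varphi(u-y)\,\mathrm dy\le\beta+\frac{\varphi(u)}{\sigma-u}\le\frac{2\beta}{1-\rho}.$$

Also $\beta\le\varphi(u)/u$. For large $\sigma$ it follows that

$$T\bar\mu\le\frac1{250},\qquad\frac{1-\rho}{1000}\le T\beta\le\frac1{500},\qquad\frac\beta2\ge e^{-\sigma^2},\qquad2e^{u^2/2}\le T\le e^{\sigma^2}.$$

**The instance.** Choose $\xi_1,\dots,\xi_T\in\{\pm d^{-1/2}\}^d$ with positive first coordinates and $|\xi_i^\top\xi_j|\le\sigma^{-2}$ for $i\ne j$. Such vectors exist: with random remaining signs, Hoeffding's inequality bounds the failure probability by $T^2e^{-17\sigma^2/8}<1$.

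Take the prior $\mathcal N(-u\sqrt d\,e_1,\mathbf I_d)$, so that each $G_i=\xi_i^\top\theta^*+u$ is standard normal. Let $y_1,\dots,y_T$ be independent fair bits, and let $x_i=\sigma y_i\xi_i$. Round $i$ has linear predictor $\sigma(G_i-u)$ if $y_i=1$, and is uninformative otherwise.

Gaussian hypercontractivity (Nelson, 1973) states that $\mathbb E[\phi(G_i)\psi(G_j)]\le\|\phi\|_{1+\varrho}\|\psi\|_{1+\varrho}$ when the correlation is at most $\varrho$ in absolute value. Take $\varrho=\sigma^{-2}$. For $i\ne j$ and $[0,1]$-valued functions with means at least $e^{-\sigma^2}$, we obtain

$$\mathbb E[\phi(G_i)\psi(G_j)]\le(\mathbb E\phi\,\mathbb E\psi)^{1-\varrho}\le e^2\,\mathbb E\phi\,\mathbb E\psi. \tag{D.1}$$

**The posterior reveals the bits.** Given $y$, all informative rewards are zero with probability at least $1-T\bar\mu\ge0.996$. On this event, $\Pi_T$ is the prior multiplied by

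$$\prod_{j:y_j=1}\big(1-\mu(\sigma(G_j-u))\big)$$

and divided by a constant in $[0.996,1]$.

Consider the disjoint sets $\mathcal A_i=\{G_i>u,\ G_j\le u\text{ for all }j\ne i\}$. If $y_i=1$, the $i$th factor is at most $1/2$ on $\mathcal A_i$, so $\Pi_T(\mathcal A_i)\le0.6\beta$. If $y_i=0$, a union bound and (D.1) give

$$\Pi_T(\mathcal A_i)\ge\beta-e^2\beta(T\beta+T\bar\mu)\ge0.9\beta.$$

Estimate $y_i$ by $\mathbb 1\{\widehat\Pi(\mathcal A_i)\le0.75\beta\}$. On the event above, each error contributes at least $0.15\beta$ to the sum $\sum_i|\widehat\Pi(\mathcal A_i)-\Pi_T(\mathcal A_i)|$. This sum is at most $2d_{\rm TV}(\widehat\Pi,\Pi_T)$. The expected fraction of errors is thus at most $0.004+14\varepsilon_0/(T\beta)<0.1$.

By Fano's inequality applied to each bit, $B\ge T(1-h_2(0.1))\ge T/2$, where $h_2$ is the binary entropy in bits. ∎

## E Proof of Proposition 5.2

**The lower bound.** Fix a history of the first $t_0$ rounds that has positive probability. Fix $S\ge8$, and restrict to $\theta^*\in[S+2,S+3]\times[S,S+1]$. Arm 1 is then optimal, with gap at least $\mu(S+2)-\mu(S+1)$. Generate the later rewards of each arm in advance.

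By (G) with $z=0$, there are a binary string and a constant $A$, both independent of $S$, with the following property. Along this string, $\widehat\theta_{1,j}\le2$ and $\omega_{1,j}\ge j/A$ for all large $j$.

Let $n=\lceil32AS^{-2}\log(4T)\rceil$, with $T$ large. Let $E_1$ be the event that the first $2n$ rewards of arm 1 follow the string. Given $\theta^*$, its probability is at least $e^{-2n(S+4)}$. On $E_1$, while the count of arm 1 lies in $[n,2n)$, its draw exceeds $S/2$ with probability at most

$$e^{-nS^2/(32A)}\le\frac1{4T}.$$

So with probability at least $3/4$, this never happens by time $T$.

Let $q_j<1$ be the probability that the draw of arm 2 after $j$ pulls is at most $S/2$. By (G), $q_j$ decays exponentially with positive probability. Hence there is a $V<\infty$, independent of $T$, such that $E_2=\{\sum_jq_j/(1-q_j)\le V\}$ has positive probability jointly with the restrictions above.

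Condition on reward sequences in $E_1\cap E_2$, and consider the rounds in which the count of arm 1 lies in $[n,2n)$. As long as its draws are at most $S/2$, every draw of arm 2 above $S/2$ leads to a pull of arm 2. At count $j$, the number of low draws of arm 2 before a high one is geometric with mean $q_j/(1-q_j)$. The number of pulls of arm 1 in these rounds is thus dominated by a variable with mean at most $V$.

For $n>4V$, Markov's inequality and a union bound show that, with probability at least $1/2$, arm 1 has fewer than $2n$ pulls at time $T$. The events $E_1$ and $E_2$ are independent given $\theta^*$. So for constants $c_S,c_S'>0$ and large $T$,

$$\mathbb E\,\mathrm{Reg}(T)\ge c_Se^{-2n(S+4)}(T-t_0-2n)\ge c_S'\,T^{1-64A(S+4)/S^2}.$$

As $S$ is arbitrary, the lower bound follows.

**Verification of (G).** For the batch Laplace approximation, the law of large numbers gives $\widehat\theta_n\to z$ and $\omega_n/n\to\mu'(z)$. In this design, OnlineTS runs separately for each arm the recursion

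$$\omega_n=\omega_{n-1}+\mu'(\widehat\theta_{n-1}),\qquad\widehat\theta_n=\widehat\theta_{n-1}+\frac{r_n-\mu(\widehat\theta_{n-1})}{\omega_n}.$$

Consider the string $r_n=\mathbb 1\{\widehat\theta_{n-1}\le z\}$. Every step points toward $z$ and has length at most $1/\omega_0$, so the iterates are bounded. Then $\omega_n$ grows linearly, the step lengths are of exact order $1/n$, and $\widehat\theta_n\to z$.

Let $c=\min_{|u-z|\le1}\mu'(u)$. A finite prefix of the string leads to $|\widehat\theta-z|\le1/2$ and $\omega\ge4/c$, and this prefix has positive probability.

From then on, until the iterate leaves $[z-1,z+1]$, the precision increases by at least $c$ per step. The drift points toward $z$ and $\omega_n$ is predictable. So the conditional mean of $(\widehat\theta_n-z)^2$ increases by at most $\omega_n^{-2}$ per step, and these increases sum to at most $1/(c\omega)\le1/4$. By optional stopping, the probability of leaving is at most $1/2$. This proves (G). Constant variance inflation does not affect the condition. ∎

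## F Technical lemma

**Lemma F.1.** *Let $Q\propto e^{-U}$ with $\nabla^2U\succeq\mathbf I_d$. For $x\ne0$, let $\nu$ be the law of $z=x^\top\theta$ under $Q$, with variance $s^2$. Let $c$ satisfy $\nu((-\infty,c])\in[1/4,3/4]$, and assume* (A1). *Then $s\le\|x\|_2$, and the following hold.*

*(a) $|c-\nu(z)|\le2s$, and $\nu(|z-c|>us)\le e^{3-u}$ for all $u\ge0$.*

*(b) $\nu(|\psi-\psi(c)|)\le6s\,\nu(|\psi'|)$ for every locally absolutely continuous $\psi$.*

*(c) $\nu((\mu')^k)\le\nu(\mu')^k\exp\big(k(k-1)\|x\|_2^2/2\big)$ for all $k\ge1$.*

*(d) If $\sigma\ge\max\{1,s\}$, the mutual information between $z$ and a reward drawn from* (2.1) *is at least $\nu(\min\{1,s^2\mu'\})/(C\sigma^2)$.*

*Proof.* The bound on $s$ is the Brascamp–Lieb inequality. The law $\nu$ is log-concave. Let $\phi$ be its density and $F$ its distribution function. We use three known facts:

- $\phi\le1/s$ (Lovász & Vempala, 2007, Section 5).
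- $\nu(|z-\nu(z)|>us)\le e^{1-u}$ (same source).
- $\min\{F,1-F\}\le\sqrt3\,s\,\phi$ (Bobkov, 1999, Proposition 4.1).

(a) The first claim follows from Chebyshev's inequality. The second then follows from the tail bound above.

(b) By Fubini's theorem,

$$\nu(|\psi-\psi(c)|)\le\int_c^\infty|\psi'|(1-F)+\int_{-\infty}^c|\psi'|F.$$

On its range of integration, each weight is at most $3\min\{F,1-F\}\le6s\phi$.

(c) By (A1), the function $\theta\mapsto\log\mu'(x^\top\theta)$ is $\|x\|_2$-Lipschitz. By the Bakry–Émery criterion, $Q$ satisfies the Gaussian logarithmic Sobolev inequality (Bakry et al., 2014, Chapter 5). Herbst's argument gives

$$\frac{\mathrm d}{\mathrm dk}\Big[\frac1k\log\nu\big((\mu')^k\big)\Big]\le\frac{\|x\|_2^2}2.$$

Integrate from $1$ to $k$.

(d) Let $P_z$ be the density (2.1), and let $z,z'$ be independent draws from $\nu$. Relative entropy dominates the squared $L^2$ distance between square roots of densities. The mutual information is therefore at least

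$$\tfrac12\,\mathbb E\big\|\sqrt{P_z}-\sqrt{P_{z'}}\big\|_{L^2}^2=\mathbb E\big[1-e^{-\Delta(z,z')}\big],\qquad\Delta(z,z')=\frac{m(z)+m(z')}2-m\Big(\frac{z+z'}2\Big).$$

Put $u=s/(4\sigma)\le1/4$. Since $\phi\le1/s$, we have $|z'-z|\ge u$ with probability at least $1/2$, given $z$. The function $\Delta(z,\cdot)$ increases away from $z$, and (A1) gives $\Delta(z,z\pm u)\ge e^{-u}\mu'(z)u^2/8$. The claim follows from $1-e^{-y}\ge\frac12\min\{1,y\}$ for $y\ge0$. ∎
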